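# Sharp Dimension Dependence in the γ-VC Dimension of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ-VC dimension of a class is the largest number of points on which its weighted majority votes can fit every labeling with margin γ. Alon, Gonen, Hazan and Moran showed that for halfspaces in $\mathbb R^d$ it has order $\gamma^{-2d/(d+1)}$, up to factors depending on $d$, and asked for bounds that are also tight in $d$. We prove that it is $\Theta(d/\gamma^2)$, with absolute constants, whenever $\ln(1/\gamma)\le c(\ln d/\ln\ln d)^2$. This answers the question for all inverse-polynomial margins.

We then study $\gamma\to0$ on dense point sets, the configurations behind the classical lower bound. There the sharp order is $\sqrt d\,\ln d\cdot\gamma^{-2d/(d+1)}$, again with absolute constants. This is smaller, by a factor polynomial in $d$, than the bound given by packing arguments. For arbitrary point sets and all $d\ge2$ and $\gamma$, we determine the γ-VC dimension within a factor $O(\sqrt m/\ln m)$, where $m=\min\{d,2+\ln(1/\gamma)\}$.

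## 1 Introduction

Boosting rests on the weak learning assumption: under every weighting of the data, some base classifier has correlation at least $\gamma$ with the labels [FS97]. Equivalently, a weighted vote of base classifiers fits the data with margin $\gamma$ [SFBL98]. How restrictive this is depends on the base class. Alon, Gonen, Hazan and Moran [AGHM21] measure it by the *γ-VC dimension*, the largest number of points on which every labeling satisfies the assumption. Da Cunha, Larsen and Zou [CLZ26] recently showed that this parameter governs the sample complexity of weak-to-strong learning.

For halfspaces in $\mathbb R^d$, [AGHM21] obtain the value $\Theta_d(\gamma^{-2d/(d+1)})$ from discrepancy theory. The upper bound follows Matoušek [Mat95]. The lower bound follows Alexander [Ale90] and is witnessed by *dense* sets, whose points are about as well separated as those of a grid. They leave the dependence on $d$ open. In learning problems this dependence is essential: once $d\ge\ln(1/\gamma)$, the factor $\gamma^{-2d/(d+1)}$ is within a constant of $\gamma^{-2}$, so the whole effect of the dimension lies in the unspecified constant.

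In this paper, we find that there are two different behaviors. When the dimension is large relative to $\ln(1/\gamma)$, the factor is $d$. When $\gamma\to0$ and the set is dense, the factor is $\sqrt d\,\ln d$. The second result needs both a new lower bound and a new upper bound.

**Contributions.**

- We determine the γ-VC dimension of halfspaces up to an absolute constant for $\ln(1/\gamma)\le c(\ln d/\ln\ln d)^2$.
- We determine its restriction to dense sets up to an absolute constant, in every dimension $d\ge2$, as $\gamma\to0$.
- We give bounds for all $d\ge2$ and $\gamma$ that differ by a factor $O(\sqrt m/\ln m)$, where $m=\min\{d,2+\ln(1/\gamma)\}$. Outside the first range, we do not remove this factor for arbitrary point sets.

Sections 2 and 3 give notation and definitions. Section 4 states the bounds, and Section 5 applies them to discrepancy. Section 6 discusses related work and Section 7 concludes. Complete proofs are in Section 8.

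## 2 Preliminary

Throughout, $d\ge2$ and $0<\gamma\le1$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. The Euclidean norm is $|\cdot|$.

Let $\mathcal H_d$ be the class of functions $x\mapsto\operatorname{sign}(\langle w,x\rangle+b)$ on $\mathbb R^d$, with $\operatorname{sign}(0)=1$. On any finite set this class contains the constants and is closed under negation. For $X=\{x_1,\dots,x_n\}$ and $\sigma\in\mathbb R^n$, write
$$
\|\sigma\|_X=\max_{f\in\mathcal H_d}\sum_i\sigma_if(x_i),\qquad
D_X(\sigma)=\max_{H}\Big|\sum_{x_i\in H}\sigma_i\Big|,
$$
where $H$ ranges over halfspaces. Then
$$
D_X(\sigma)\le\|\sigma\|_X\le2D_X(\sigma).\tag{2.1}
$$
A *trace* on $X$ is a vector $(\mathbf 1\{x_i\in H\})_{i\le n}$.

## 3 Framework of Margin Shattering

**Definition 3.1 (γ-VC Dimension [AGHM21]).** The *margin* of a finite set $X\subset\mathbb R^d$ is
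$$
\Gamma(X)=\min_{\sigma\ne0}\|\sigma\|_X/\|\sigma\|_1 .
$$
The set is *γ-shattered* if $\Gamma(X)\ge\gamma$. We write $\mathrm{VC}_\gamma(d)$ for the largest size of a γ-shattered set.

**Definition 3.2 (Dense Set).** An $n$-point set is *Δ-dense* if its diameter is at most $\Delta n^{1/d}$ times its minimum interpoint distance. We write $\mathrm{VC}^\Delta_\gamma(d)$ for the largest size of a Δ-dense γ-shattered set.

**Relation to boosting.** The signs of $\sigma$ are labels, and $|\sigma_i|/\|\sigma\|_1$ are example weights. So $\Gamma(X)\ge\gamma$ says that the weak learning assumption holds for every labeling. By the minimax theorem, this is equivalent to every $y\in\{\pm1\}^n$ admitting $f\in\operatorname{conv}\mathcal H_d$ with $y_if(x_i)\ge\gamma$ for all $i$. Thus $\mathrm{VC}_\gamma(d)$ is also the fat-shattering dimension of two-layer threshold networks whose output weights have $\ell_1$ norm at most one.

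**Basic examples.** Subsets of a γ-shattered set are γ-shattered. Affinely independent points have margin one, so $\mathrm{VC}_\gamma(d)\ge d+1$. The grid $\{1,\dots,k\}^d$ is $\sqrt d$-dense. A dense set need not be evenly distributed, and Δ may be arbitrarily large.

## 4 Dimension Bounds

We begin with the high-dimensional regime, where no restriction is placed on the points.

**Theorem 4.1 (High Dimension).** If $d\ge16$ and $\ln(1/\gamma)\le c(\ln d/\ln\ln d)^2$, then
$$
c\,d/\gamma^2\le\mathrm{VC}_\gamma(d)\le C\,d/\gamma^2 .
$$

**Theorem 4.2 (Small Margin).** For every $d\ge2$ and $\Delta\ge400\sqrt d$ there is $\gamma_0(d,\Delta)>0$ such that, for $\gamma\le\gamma_0(d,\Delta)$,
$$
c\sqrt d\,\ln d\cdot\gamma^{-\frac{2d}{d+1}}\le\mathrm{VC}^\Delta_\gamma(d)\le C\sqrt d\,\ln d\cdot\gamma^{-\frac{2d}{d+1}} .
$$
The lower bound holds already for $\gamma\le c_0e^{-d}$, where $c_0\le1$.

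**Discussion.** For each fixed $A$ and all large $d$, Theorem 4.1 covers every $\gamma\ge d^{-A}$. In this range halfspaces attain the general bound $O(d/\gamma^2)$ for classes of VC dimension $d+1$.

In Theorem 4.2 the constants do not depend on Δ. Only the threshold $\gamma_0$ does. That threshold comes from a compactness argument and is not explicit.

**Proof Sketch of Theorem 4.2.** Both bounds are governed by the scale $h\asymp n^{-1/d}/\sqrt d$, and the extremal margin has order $\sqrt{hd\ln d/n}$.

**Step 1.** For the lower bound, we take Gaussian points and ridge functions that oscillate at scale $h$. A Fourier computation shows that their correlations decay like a Gaussian in the angle between their directions. A Riesz product then gives a vote that fits most of a random labeling, and the Sauer–Shelah lemma extracts a shattered subset.

**Step 2.** For the upper bound, we approximate all traces, with mean squared error $O(h)$, from a subspace of dimension $n/64$. Approximation by a net guarantees only $O(n^{-1/d})$. We gain the factor $\sqrt d$ by using polynomials in the parameters of the halfspace, in local coordinates given by Lewis's theorem. Smoothing by the spherical Radon transform shows that the exceptional halfspaces cost only $o(n)$ dimensions.

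**Step 3.** A partial coloring orthogonal to this subspace gives example weights that defeat every halfspace.

We now turn to arbitrary parameters.

**Theorem 4.3 (General Bound).** Let $m=\min\{d,2+\ln(1/\gamma)\}$. Then
$$
c\,\frac{\ln m}{\sqrt m}\cdot d\,\gamma^{-\frac{2d}{d+1}}\le\mathrm{VC}_\gamma(d)\le C\,d\,\gamma^{-\frac{2d}{d+1}} .
$$

The upper bound here is Matoušek's argument with its constants tracked. The new bounds are the three lower bounds and the upper bound of Theorem 4.2.

## 5 Margin as a Lower Bound on Discrepancy

The discrepancy of halfspaces is
$$
\operatorname{disc}(n,d)=\max_{|X|=n}\ \min_{\sigma\in\{\pm1\}^n}D_X(\sigma).
$$
By (2.1) it is at least $n\Gamma(X)/2$ for every $n$-point set $X$. Theorem 4.1 with $\gamma=c\sqrt{d/n}$ therefore gives, for large $d$,
$$
\operatorname{disc}(n,d)\ge c\sqrt{nd}\qquad\text{for }d\le n\le\exp\big(c(\ln d/\ln\ln d)^2\big).
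$$
A uniformly random coloring achieves $O(\sqrt{nd})$, by the standard Rademacher bound for VC classes. So random colorings are worst-case optimal in this range.

For $n\ge\max\{2^d,10\}$, Proposition 8.4 below gives
$$
\operatorname{disc}(n,d)\ge c\,d^{1/4}\sqrt{\ln d}\;n^{\frac12-\frac1{2d}}.
$$

## 6 More Related Works

Upper bounds of order $d/\gamma^2$, up to logarithms, for votes of halfspaces go back to [GK97, Bar98]. The paper [CLZ26] sharpens the general upper bound of [AGHM21] and studies decision stumps and axis-parallel rectangles. The discrepancy of halfspaces in fixed dimension was determined in [Ale90, CMS95, Mat95]. The lower bounds there estimate a mean square over halfspaces, whereas ours exploit the maximum.

Several ingredients of our proofs have a history.

- Representing parity on the middle layers of the cube by a polynomial of square-root degree is an idea from [ABFR94]; see also [AW17]. We combine it with the fourth moment method [Ber97].
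- Fourier methods and Riesz products are classical in discrepancy theory [BC87, Hal81].
- Passing from many labelings to all labelings of a subset follows Elton [Elt83].
- Bounding the size of the space of halfspaces by counting hyperplanes through $d$ points comes from Chazelle and Welzl [CW89]. Our local normalization is due to Lewis [Lew78].

## 7 Conclusion

We determined the dimension dependence of the γ-VC dimension of halfspaces for all inverse-polynomial margins, and for dense sets as the margin tends to zero. The factors are $d$ and $\sqrt d\,\ln d$, respectively. Two questions remain: the exact order at intermediate margins, and whether sets with widely varying local scales can exceed $\sqrt d\,\ln d$ as $\gamma\to0$.

## 8 Appendix: Proofs

### 8.1 From Approximation to Margin

We use two published results.

**Lemma 8.1 (Packing [Hau95]; this form is in [Mat99, §5.3] and [Mus16]).** Suppose a set system on $n$ points has VC dimension at most $v$, and its pairwise symmetric differences have size at least $\varepsilon n$, where $0<\varepsilon\le1$. Then its size is at most twice its largest number of restrictions to a set of at most $\lceil4v/\varepsilon\rceil$ points.

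Halfspaces have VC dimension $d+1$ and at most $2(ek/d)^d$ traces on $k\ge d$ points. Hence a family of traces at pairwise Hamming distance at least $\varepsilon n$ has size at most
$$
(C_0/\varepsilon)^d,\qquad C_0=100.\tag{8.1}
$$

**Lemma 8.2 (Partial Coloring [LM15]).** Let $v_j\in\mathbb R^n$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. Then there is $\sigma\in[-1,1]^n$ with $\|\sigma\|_1\ge n/4$ and $|\langle\sigma,v_j\rangle|\le\lambda_j|v_j|$ for all $j$.

**Lemma 8.3.** Let $|X|=n$ and $0<\tau\le1$. Suppose every trace is within Euclidean distance $\sqrt{\tau n}$ of a subspace $V\subset\mathbb R^n$ with $\dim V\le n/32$. Then
$$
\Gamma(X)\le C\sqrt{\frac{\tau d}{n}\,\ln\Big(e+\frac{n^{-1/d}}\tau\Big)} .
$$

*Proof.* Let $\Lambda$ denote the logarithm in the statement. For $j\ge0$, let $\mathcal N_j$ be a maximal family of traces at pairwise Hamming distance at least $2^{-j}\tau n$. Stop at a level that contains all traces. Put
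$$
\lambda_j^2=16\max\Big\{0,\ \ln\frac{2^{j+6}(C_02^j/\tau)^d}{n}\Big\}\le Cd(\Lambda+j).
$$
Apply Lemma 8.2 to the following vectors:

- a basis of $V$, with parameter $0$;
- the components orthogonal to $V$ of the members of $\mathcal N_0$, with parameter $\lambda_0$;
- for $j\ge1$, the difference between each member of $\mathcal N_j$ and a nearest member of $\mathcal N_{j-1}$, with parameter $\lambda_j$.

By (8.1), the sum in the hypothesis is at most $n/32+\sum_jn2^{-j-6}\le n/16$. Vectors of level $j$ have squared norm at most $2^{1-j}\tau n$. Each trace is a vector of $V$ plus one vector from each level. Therefore
$$
D_X(\sigma)\le\sum_j\lambda_j\sqrt{2^{1-j}\tau n}\le C\sqrt{\tau nd\Lambda}.
$$
Now use (2.1) and $\|\sigma\|_1\ge n/4$. ∎

**The upper bounds in Theorems 4.1 and 4.3.** Take $\tau=\min\{1,C_0(32/n)^{1/d}\}$. If $\tau=1$, let $V=\{0\}$. Otherwise let $V$ be spanned by a maximal $\tau n$-separated family of traces, so that $\dim V\le n/32$ by (8.1). Lemma 8.3 gives
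$$
\Gamma(X)\le C\sqrt d\,n^{-\frac{d+1}{2d}}.
$$
Thus $\Gamma(X)\ge\gamma$ implies $n\le Cd\gamma^{-2d/(d+1)}\le Cd/\gamma^2$.

### 8.2 Proof of Theorem 4.1

It remains to prove the lower bound. Fix integers $k\ge32$ and $1\le N\le e^{k^2/40}$.

**Step 1: nearly four-wise independent variables.** There are $a_1,\dots,a_N\in\{0,1\}^{k^2}$ such that every mod-2 sum of two or four of them, with distinct indices, has at least $k^2/4$ ones. Indeed, for uniformly random vectors each such sum fails with probability at most $e^{-k^2/8}$, by Hoeffding's inequality. There are at most $N^4\le e^{k^2/10}$ sums.

Let $W(u)=(\sin u/u)^2$. This is the characteristic function of a probability measure on $[-2,2]$, and $W(u)\ge1-u^2/3$. Define
$$
g(t)=\big(\cos\tfrac{\pi t}2+\sin\tfrac{\pi t}2\big)\,W(t/k),\qquad \xi_i=g(\langle\epsilon,a_i\rangle),
$$
where $\epsilon$ is uniform on $\{\pm1\}^{k^2}$. The first factor of $g$ is $\pm1$ at integers. Hence $|\xi_i|\le1$, and Jensen's inequality gives $\mathbb E\xi_i^2\ge(1-1/3)^2=4/9$.

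We can write $g(t)=\int e^{\mathrm i\omega t}\,d\lambda(\omega)$, where $\lambda$ has total variation $\sqrt2$ and is supported within $2/k$ of $\pm\pi/2$. Consider a product of two or four of the $\xi_i$ in which some index occurs an odd number of times. Its expectation is an integral of terms
$$
\prod_{l=1}^{k^2}\cos\Big(\sum_j\omega_ja_{i_j,l}\Big).
$$
For at least $k^2/4$ coordinates $l$, an odd number of the $a_{i_j,l}$ equal one. The argument of the cosine is then within $8/k$ of an odd multiple of $\pi/2$. So the expectation has absolute value at most $4(8/k)^{k^2/4}\le1/(9N^2)$.

For $s\in\mathbb R^N$ and $Z=\sum_is_i\xi_i$, it follows that $\mathbb EZ^2\ge|s|^2/3$ and $\mathbb EZ^4\le4|s|^4$. By Hölder's inequality,
$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{|s|}{11}\ge\frac{\|s\|_1}{11\sqrt N}.\tag{8.2}
$$**Step 2: realization by halfspaces.** Suppose that
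$$
(k^2+1)^{2k}\le d/2.\tag{8.3}
$$
Let $\Phi(a)$ list the multilinear monomials in $a$ of degree at most $2k$. By (8.3), the points
$$
x_{ij}=(\Phi(a_i),e_j),\qquad i\le N,\quad j\le\lfloor d/2\rfloor,
$$
can be placed in $\mathbb R^d$. Call this set $X$.

Fix $\epsilon$, a set $S$ of at most $k$ integers, and a set $J$ of indices $j$. The expression
$$
\tfrac12-\prod_{t\in S}(\langle\epsilon,a_i\rangle-t)^2-\mathbf 1\{j\notin J\}
$$
is an affine function of $x_{ij}$. It is nonnegative exactly when $\langle\epsilon,a_i\rangle\in S$ and $j\in J$. Choosing $J$ according to the signs of the inner sums below gives
$$
\sum_j\Big|\sum_i\sigma_{ij}\mathbf 1_S(\langle\epsilon,a_i\rangle)\Big|\le2D_X(\sigma).\tag{8.4}
$$

Split $\mathbb Z$ into blocks $[lk,(l+1)k)$. On block $l$ we have $|g|\le C/(1+l^2)$. A function bounded by one on a block is a difference of two convex combinations of indicators of subsets of that block. Hence $g=\sum_Sc_S\mathbf 1_S$ on $\mathbb Z$, with $|S|\le k$ and $\sum_S|c_S|\le C$.

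So (8.4) holds with $g$ in place of $\mathbf 1_S$ and $C$ in place of $2$. Taking expectations over $\epsilon$ and applying (8.2) for each $j$, we obtain $\Gamma(X)\ge c_1/\sqrt N$. We may assume $c_1\le1/e$.

**Step 3: parameters.** If $\gamma>c_1$, the bound $\mathrm{VC}_\gamma(d)\ge d+1$ suffices. Otherwise take
$$
N=\lfloor(c_1/\gamma)^2\rfloor,\qquad k=\max\{32,\lceil\sqrt{40\ln N}\rceil\}\le C\sqrt{\ln(1/\gamma)}.
$$
If the constant in the hypothesis is small enough, then $k\le\ln d/(12\ln\ln d)$. Consequently $2k\ln(k^2+1)\le6k\ln k\le\frac12\ln d$, which gives (8.3). The set $X$ is γ-shattered and has $N\lfloor d/2\rfloor\ge cd/\gamma^2$ points. ∎

### 8.3 Proof of Theorem 4.2: Lower Bound

**Proposition 8.4.** For every $N\ge\max\{2^d,10\}$ there is a $400\sqrt d$-dense set $X$ of $N$ points with
$$
\Gamma(X)\ge\kappa_dN^{-\frac{d+1}{2d}},\qquad \kappa_d=c\,d^{1/4}\sqrt{\ln d}.
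$$

To deduce the lower bound, take $N=\lfloor(\kappa_d/\gamma)^{2d/(d+1)}\rfloor$. This is admissible when $\gamma\le c_0e^{-d}$ and $c_0$ is small. Moreover $\kappa_d^{2d/(d+1)}\ge c\sqrt d\,\ln d$.

*Proof.* Let $n=4N$. Draw independent standard Gaussian points $x_1,\dots,x_n\in\mathbb R^d$ and independent uniform labels $y_i\in\{\pm1\}$. Set
$$
h=\frac{\eta\,n^{-1/d}}{2\sqrt d},\qquad B=c_2\,d\ln d,\qquad \beta=\sqrt{\frac B{nh}} .
$$
Here $\eta,c_2\in(0,1)$ are small absolute constants, chosen in this order. The constants in (8.5)–(8.9) do not depend on them. Since $nh\ge\eta2^{d-2}/\sqrt d$, we can choose $c_2$ so that $\max\{B,B^2\}\le nh$ for all $d$. In particular $\beta\le1$.

**Step 1: oscillating ridge functions.** Let $\varphi$ be the positive multiple of $\cos(3u)(\sin u/u)^2$ with $\int|\varphi'|=2$. Then $\varphi(u)=\int a(v)e^{\mathrm ivu}\,dv$, where $a$ is real, even, bounded and supported on $1\le|v|\le5$.

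Let $\theta=(s,w,b)$ be uniform on $\{\pm1\}\times S^{d-1}\times[-201,201]$, and define
$$
\psi_\theta(x)=s\,\varphi\Big(\frac{\langle w,x\rangle-b}h\Big).
$$
Since $\varphi(u)=\frac12\int\varphi'(v)\operatorname{sign}(u-v)\,dv$, we have $|\psi_\theta|\le1$, and $\psi_\theta\in\operatorname{conv}\mathcal H_d$ on every finite set.

Write $\tau(x)=\mathbb E_\theta\psi_\theta(x)^2$. Then
$$
\mathbb E_x\psi_\theta(x)^2\le Ch,\qquad \tau(x)\ge c_3h\quad\text{if }|x|^2\le10^4d.\tag{8.5}
$$
The first bound holds because $\langle w,x\rangle$ is standard normal. For the second, Markov's inequality gives $|\langle w,x\rangle|\le200$ for at least three quarters of the directions $w$. Now integrate over $b$.

**Step 2: correlations.** For independent $\theta,\theta'$, put $K=\mathbb E_x\psi_\theta(x)\psi_{\theta'}(x)$. We claim that
$$
Q:=\mathbb E\big[K^2e^{n\beta^2|K|}\big]\le C\eta\,h^2/n.\tag{8.6}
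$$

Let $\alpha$ be the angle between $w$ and $w'$, and let $u=\sin^2\alpha/h^2$. The Fourier representation of $\varphi$ gives
$$
K=ss'\int h\,a(hv')e^{\mathrm iv'b'}G(v')\,dv',\qquad
G(v')=\int h\,a(hv)e^{-\mathrm ivb}e^{-|vw-v'w'|^2/2}\,dv .
$$
We have $|vw-v'w'|^2=(v-v'\cos\alpha)^2+v'^2\sin^2\alpha$. Hence $|G(v')|\le Che^{-u/2}$ whenever $|v'|\ge1/h$. The triangle inequality and Plancherel's identity give
$$
|K|\le C_1he^{-u/2},\qquad \int_{\mathbb R}K^2\,db'\le Ch^3e^{-u}.
$$
Therefore
$$
Q\le Ch^3\,\mathbb E\big[e^{-u}\exp(C_1Be^{-u/2})\big].\tag{8.7}
$$

The variable $\sin^2\alpha$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Rescaling the integral of its density shows that $\mathbb P(\sin^2\alpha\le t)\le t^{(d-1)/2}$. Thus $\mathbb P(u\le t)\le(h^2t)^{(d-1)/2}$, and
$$
\mathbb Ee^{-u}\le h^{d-1}\int_0^\infty e^{-t}t^{(d-1)/2}\,dt\le h^{d-1}\sqrt{(d-1)!}\le(h\sqrt d)^{d-1}.
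$$

On the event $u\ge4\ln d$ we have $Be^{-u/2}\le1$. This event contributes at most $C(h\sqrt d)^{d-1}$ to the expectation in (8.7). Its complement contributes at most
$$
e^{C_1B}\big(2h\sqrt{\ln d}\big)^{d-1}\le(2h\sqrt d)^{d-1},
$$
provided $c_2\le1/(8C_1)$. Here we used $\ln d\le\sqrt d$. Hence $Q\le Ch^2(2h\sqrt d)^d=C\eta^dh^2/n$, which proves (8.6).

**Step 3: a vote for a random labeling.** Define
$$
L(\theta)=\prod_{i=1}^n\big(1+\beta y_i\psi_\theta(x_i)\big)\ge0,\qquad
Z=\mathbb E_\theta L(\theta),\qquad
F(x)=\mathbb E_\theta L(\theta)\psi_\theta(x).
$$
Then $\mathbb EZ=1$. If $Z\le8$, the function $F/8$ belongs to $\operatorname{conv}\mathcal H_d$ on the sample.

Let $L'$ be the product with its first factor removed. We have
$$
y_1F(x_1)=y_1S_1+\beta S_2,\qquad
S_1=\mathbb E_\theta L'\psi_\theta(x_1),\qquad
S_2=\mathbb E_\theta L'\psi_\theta(x_1)^2 .
$$
Averaging over the sample and the labels gives $\mathbb EL'(\theta)=1$ and $\mathbb EL'(\theta)L'(\theta')=(1+\beta^2K)^{n-1}$.

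Let $K_2=\mathbb E_x\psi_\theta(x)^2\psi_{\theta'}(x)^2$, which is at most $Ch$ by (8.5). Changing the sign $s$ negates $K$ and preserves $K_2$. So only even powers of $K$ survive in the following two expansions:
$$
\mathbb ES_1^2=\mathbb E\big[K(1+\beta^2K)^{n-1}\big]\le n\beta^2Q\le C\eta\beta^2h^2,\tag{8.8}
$$
$$
\mathbb E\big(S_2-\tau(x_1)\big)^2=\mathbb E\big[K_2\big((1+\beta^2K)^{n-1}-1\big)\big]\le Ch(n\beta^2)^2Q\le C\eta h^2.\tag{8.9}
$$
The last inequality uses $B^2\le nh$.

By (8.5) and Chebyshev's inequality,
$$
\mathbb P\big(y_1F(x_1)<c_3\beta h/2\big)\le10^{-4}+C\eta\le1/800
$$
for small $\eta$. The same holds for every index. Apply Markov's inequality to $Z$ and to the number of failing indices. With probability at least $3/4$, some $f\in\operatorname{conv}\mathcal H_d$ then satisfies $y_if(x_i)\ge\gamma_*$ for all but $n/100$ indices, where
$$
\gamma_*=\frac{c_3\beta h}{16}=\frac{c_3}{16}\sqrt{\frac{Bh}n}\ge c\,d^{1/4}\sqrt{\ln d}\;N^{-\frac{d+1}{2d}}.
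$$
Consequently, with probability at least $1/2$ over the points, such an $f$ exists for at least half of all labelings.

**Step 4: all labelings of a dense subset.** Fix such points. There are at most $2^{0.081n}$ possible sets of exceptional indices, so one of them serves at least $2^{0.919n-1}$ labelings. These labelings have at least $2^{0.909n-1}$ distinct restrictions to the other indices. Since $n\ge40$, this exceeds
$$
2^{0.882n}\ge\sum_{j\le0.3n}\binom nj .
$$
By the Sauer–Shelah lemma, the restrictions realize every labeling of some set of at least $0.3n$ points. That set is $\gamma_*$-shattered.

Finally, discard each sample point that has norm greater than $10\sqrt d$, or has another sample point within distance $n^{-1/d}/10$. Each of these events has probability at most $1/100$; for the second, use the bound $(2\pi)^{-d/2}$ on the Gaussian density. So with probability at least $0.6$, at most $n/20$ points are discarded.

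This event and the event of Step 3 can therefore occur together. At least $n/4=N$ points of the shattered set then remain, and any $N$ of them are $400\sqrt d$-dense. ∎

### 8.4 Proof of Theorem 4.2: Upper Bound

Fix $d$ and Δ, and take any sequence of Δ-dense sets $X_n$ with $|X_n|=n\to\infty$. It suffices to prove that, along a subsequence,
$$
\Gamma(X_n)\le C\,d^{1/4}\sqrt{\ln d}\;n^{-\frac{d+1}{2d}}.\tag{8.10}
$$
Indeed, (8.10) then holds for all Δ-dense sets larger than some $n_0(d,\Delta)$. Solving for $n$ gives the theorem for small γ.

In this subsection, $M$ denotes constants that may depend on everything except $n$. Integrals over spheres use unnormalized surface measure. For $w\in S^d$, define the belt
$$
E(w,r)=\{z\in S^d:|\langle w,z\rangle|\le r\}.
$$

**Lemma 8.5.** Let $T_rf(w)$ be the average of $f$ over $E(w,r)$. If $f_n\to0$ weakly in $L^2(S^d)$, then $\sup_{0<r\le1/2}\|T_rf_n\|_2\to0$.

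*Proof.* By the Funk–Hecke formula, $T_r$ multiplies harmonics of degree $k$ by an average of $P_k(t)$ over $|t|\le r$. Here $P_k$ is the Gegenbauer polynomial for $S^d$, normalized by $P_k(1)=1$. Laplace's formula gives $P_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega_1)^k$, with $\omega$ uniform on $S^{d-1}$. For $|t|\le1/2$, therefore,
$$
|P_k(t)|\le\mathbb E\big((1+3\omega_1^2)/4\big)^{k/2}.
$$
This tends to zero as $k\to\infty$, because $d\ge2$. The sequence $f_n$ is bounded in $L^2$, and its projection onto any finite set of degrees tends to zero. The claim follows. ∎

**Lemma 8.6.** There is a polynomial $q$ of degree at most $2d+1$ such that, on $[-1,1]$,
$$
|q(t)-\mathbf 1\{t\ge0\}|\le\min\{1,\ C/(d|t|)\}.
$$

*Proof.* Let $l\in\{d,d+1\}$ be odd. Then $k(t)=(\sin(l\arcsin t)/t)^2$ is a nonnegative polynomial of degree $2l-2$. It satisfies $k(t)\le t^{-2}$ on $[-1,1]$, and $k(t)\ge4l^2/\pi^2$ for $|t|\le1/l$. Take $q(t)=\int_{-1}^tk\big/\int_{-1}^1k$. ∎

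**Step 1: a continuous reference density.** Rescale and translate $X_n$ to have diameter one and lie in the unit ball. Lift it to $S^d$ by $x\mapsto(x,1)/|(x,1)|$. The lifted points $z_i$ are at pairwise distance at least $n^{-1/d}/M$. Every trace has the form $(\mathbf 1\{\langle w,z_i\rangle\ge0\})_i$ for some $w\in S^d$.

Pass to a subsequence along which $n^{-1}\sum_i\delta_{z_i}$ converges weakly. By separation, the limit has a bounded density $f$. Choose a continuous, strictly positive probability density $p$ on $S^d$ with $\|f-p\|_1\le1/2$. Put $g=\min\{f,p\}$, so that $\int g\ge3/4$.

There are subsets $Y_n$ of the lifted points such that $n^{-1}\sum_{z\in Y_n}\delta_z$ converges weakly to $g(z)\,dz$. To construct them, take a finite partition of the sphere with null boundaries. In each part $P$, keep $\lfloor n\int_Pg\rfloor$ points, or all points if there are fewer. Let the mesh tend to zero sufficiently slowly.

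Eventually $|Y_n|\ge n/2$. We also write $Y_n$ for the corresponding subset of $X_n$, so $\Gamma(X_n)\le\Gamma(Y_n)$.

**Step 2: local coordinates.** Draw $d$ independent points from $p$. Let $\nu$ be the law of a unit normal to their span, with a random sign. Its density is the continuous function
$$
v(w)=\frac12\int_{(S^d\cap w^\perp)^d}|\det(\theta_1,\dots,\theta_d)|\prod_{j=1}^dp(\theta_j)\,d\theta_j,\tag{8.11}
$$
where the determinant is taken in $w^\perp$. This is the spherical Blaschke–Petkantschin formula. To check it, write the points projectively as $\theta_j+t_jw$ and the normal as $w+u$, with $u\perp w$. The equations $t_j=-\langle u,\theta_j\rangle$ have Jacobian $|\det(\theta_1,\dots,\theta_d)|$.

An invertible linear map $G$ defines a change of coordinates
$$
z\mapsto Gz/|Gz|,\qquad w\mapsto G^{-\top}w/|G^{-\top}w|.
$$
It preserves the sign of $\langle w,z\rangle$. It also preserves all the properties in Step 1, with a different $M$. Finally, it carries $\nu$ to the measure defined in the same way from the transformed density $p$.

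Fix $w_0\in S^d$. Lewis's theorem [Lew78] states the following. For a finite measure $\mu$ on the unit sphere of a Euclidean space, not supported on a proper subspace, there is an invertible $A$ with
$$
\int\frac{(A\theta)(A\theta)^\top}{|A\theta|}\,d\mu(\theta)=I .
$$
Apply it to $p(\theta)\,d\theta$ on the equator $S^d\cap w_0^\perp$. Let $G$ act as $A$ on $w_0^\perp$ and fix $w_0$.

To first order, this change of coordinates divides the height above an equatorial point $\theta$ by $|A\theta|$. So the new equatorial measure is the image of $|A\theta|\,p(\theta)\,d\theta$ under $\theta\mapsto A\theta/|A\theta|$. In the new coordinates, therefore,
$$
\int_{S^d\cap w_0^\perp}\theta\theta^\top p(\theta)\,d\theta=I,\qquad
\int_{S^d\cap w_0^\perp}p(\theta)\,d\theta=d .
$$
For unit vectors, $|\det|\ge\det^2$. By the Cauchy–Binet identity, the integral in (8.11) with $\det^2$ in place of $|\det|$ equals $d!$. Hence $v(w_0)\ge d!/2$.

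The unit ball of $\mathbb R^d$ has volume at least $(2/\sqrt d)^d$. By continuity, for all $w$ in a neighborhood of $w_0$ and all sufficiently small $r$,
$$
\int_{E(w,r)}p\le3dr,\qquad \nu\{w':|w'-w|<r\}\ge(c\,r\sqrt d)^d.\tag{8.12}
$$

By compactness, we can partition $S^d$ into finitely many sets $U_l$ with null boundaries, each with closure inside one such neighborhood. From now on, everything concerning $U_l$ is expressed in its own coordinates.

**Step 3: cells.** Put
$$
R=C_2n^{-1/d}/\sqrt d,\qquad \rho=R/d .
$$
In each $U_l$, choose a maximal $R$-separated set of centers. The *cell* with center $u$ is $\{w\in S^d:|w-u|\le R\}$. These cells cover $U_l$.

The open caps of radius $R/2$ about the centers are disjoint and lie in the $R$-neighborhood of $U_l$. The $\nu$-measure of that neighborhood tends to $\nu(U_l)$. Since $\sum_l\nu(U_l)=1$, (8.12) shows that the total number of cells is eventually at most
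$$
2\big(C/(R\sqrt d)\big)^d=2(C/C_2)^d\,n.\tag{8.13}
$$

Let $r_j=2^j\rho$ for $0\le j\le\lceil\log_2(2d)\rceil$. Call a cell *regular* if every $w$ in it satisfies
$$
|Y_n\cap E(w,r_j)|\le10\,d\,r_j\,n\qquad\text{for all }j.\tag{8.14}
$$
We claim that only $o(n)$ cells are irregular. It is enough to fix $l$ and $j$. Write $r=r_j$.

Spread the mass $1/n$ of each point of $Y_n$ uniformly over the cap of radius $\rho$ about it, and call the resulting density $g_n$. Since $\rho$ is a fixed multiple of $n^{-1/d}$, separation gives $g_n\le M$. Thus $g_n\to g$ weakly in $L^2$.

Suppose (8.14) fails at $w$, and let $|w'-w|\le\rho$. The cap about each point of $Y_n\cap E(w,r)$ lies in $E(w',3r)$. Using $g\le p$ and (8.12), we obtain
$$
\int_{E(w',3r)}(g_n-g)\ge10dr-9dr=dr .
$$
Hence $T_{3r}(g_n-g)\ge1/M$ on the whole cap of radius $\rho$ about $w$.

Choose one such $w$ in each failing cell. Each of the corresponding caps has area at least $1/(Mn)$. No point lies in more than $M$ of them, since the centers of the cells are $R$-separated. By Lemma 8.5, their union has area $o(1)$. This proves the claim.

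**Step 4: approximation within a cell.** Consider the cell with center $u$. Call $z\in Y_n$ *active* if $|\langle u,z\rangle|\le R$. If $z$ is inactive, the sign of $\langle w,z\rangle$ is constant over the cell. If $z$ is active, then $|\langle w,z\rangle|\le2R$ over the cell.

For a regular cell, approximate the trace of $w$ by the vector
$$
P_w(z)=\begin{cases}q\big(\langle w,z\rangle/(2R)\big),&z\text{ active},\\[2pt] \mathbf 1\{\langle u,z\rangle\ge0\},&z\text{ inactive}.\end{cases}
$$
This is a vector-valued polynomial in $w\in\mathbb R^{d+1}$ of degree at most $2d+1$. Its values span a space of dimension at most $\binom{3d+2}{d+1}\le16^d$.

Group the active points by the least $j$ with $|\langle w,z\rangle|\le r_j$. By Lemma 8.6 and (8.14), the squared error is at most
$$
\sum_jC4^{-j}\cdot10\,d\,2^j\rho\,n\le CRn .
$$

For an irregular cell, separation shows that there are at most $MRn$ active points. Apply (8.1) to these points. It gives at most $M$ traces from the cell such that every trace from the cell is within Hamming distance $Rn$ of one of them.

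Let $V$ be the span of all these approximating vectors. By (8.13) and the claim in Step 3,
$$
\dim V\le2(16C/C_2)^d\,n+o(n)\le n/64\le|Y_n|/32
$$
for a sufficiently large absolute constant $C_2$ and all large $n$.

Lemma 8.3 now applies to $Y_n$ with $\tau=Cn^{-1/d}/\sqrt d$. Its logarithmic factor is at most $C\ln d$. Therefore
$$
\Gamma(X_n)\le\Gamma(Y_n)\le C\sqrt{\frac{\sqrt d\,\ln d}{n^{1+1/d}}},
$$
which is (8.10). ∎

### 8.5 Proof of Theorem 4.3

The upper bound was proved in Section 8.1.

For the lower bound, let $2\le k\le d$ and let $X\subset\mathbb R^k$ be γ-shattered. Place a copy of $X\times\{1\}$ in each of $\lfloor d/(k+1)\rfloor$ disjoint coordinate blocks of $\mathbb R^d$. One linear function on $\mathbb R^d$ can realize an arbitrary affine function on each copy, so the union is γ-shattered. When $k=d$, use $X$ itself. In both cases,
$$
\mathrm{VC}_\gamma(d)\ge\frac d{3k}\,\mathrm{VC}_\gamma(k).
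$$

Take $k=\min\{d,\lfloor\ln(c_0/\gamma)\rfloor\}$. If $k<2$, then γ is bounded below by an absolute constant, and $\mathrm{VC}_\gamma(d)\ge d+1$ suffices. Otherwise $k\le m\le Ck$, and the lower bound of Theorem 4.2 in dimension $k$ gives
$$
\mathrm{VC}_\gamma(d)\ge c\,\frac{\ln m}{\sqrt m}\cdot d\,\gamma^{-\frac{2k}{k+1}} .
$$
If $k=d$, this is the claim. If $k<d$, then $\gamma>c_0e^{-(k+1)}$, so $\gamma^{2/(k+1)}\ge c$. Hence $\gamma^{-2k/(k+1)}\ge c\gamma^{-2}\ge c\gamma^{-2d/(d+1)}$. ∎
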